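# Fork Width: A Sample-Complexity Dichotomy for Decentralized Training of Fixed-Size Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully decentralized algorithms such as I2Q owe their guarantees to a state that all agents observe. We determine when centralized training can be avoided if observations are private. A fixed number of agents receive a shared return and must compete with given finite classes of deterministic policies in every finite-horizon Dec-POMDP. During training they may send messages along the edges of a directed graph. Define the *width* of a policy class as the dimension of a linear space needed to approximate it in $L^1$ under the worst distribution. We prove that polynomially many episodes suffice if and only if two conditions hold: they suffice under centralized training, and whenever neither of two agents can reach the other in the graph, the smaller of their two widths is polynomial. Without communication, the deciding quantity is therefore the second largest width in the team. For two agents, one step and binary actions, we also characterize the sample complexity under each known joint observation law, up to a polynomial and a constant factor in accuracy. The results concern samples, not computation.

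## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) has two main training paradigms. Centralized training with decentralized execution (CTDE) pools the experience of the team. Fully decentralized learning leaves each agent with its own experience and the shared reward. Networked training lies between them. Pooling is costly and sometimes forbidden, so a designer needs to know how much of it is necessary.

Jiang and Lu [1] showed that none is needed to reach the optimum in deterministic environments with a commonly observed state. In their algorithm I2Q, all agents learn the same value function on pairs of states, and this agreement takes the place of communication. They also run I2Q on local observations with neural policies, where their theory does not apply. They close by noting that CTDE still does better on some benchmarks and by calling for further study of decentralized learning. This leaves a basic question: with private observations and function approximation, when can decentralized training be as sample-efficient as CTDE?

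We answer it up to polynomials, for teams of fixed size that must compete with finite classes of deterministic policies in every environment. Call two agents a *fork* if neither can send training data to the other, even through intermediaries. The *fork width* is the largest, over all forks, of the smaller width of the two policy classes. **A problem that is polynomially learnable under CTDE stays polynomially learnable on a given training graph exactly when its fork width is polynomial** (Theorem 1). The horizon, dynamics and graph are arbitrary, and the optimal joint policy need not be unique.

The obstruction is that two wide agents in a fork may each see only noise until the other has learned something. We prove that this is the only obstruction beyond those of CTDE. When it is absent, narrow agents try a short list of perturbations and wide agents respond one after another. The team then finds a way to signal through the return, and uses it to agree on a value function.

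The dichotomy has concrete consequences (Section 4). Two isolated agents whose classes contain the parities of $d$ observed bits can need exponentially many episodes in $d$. This holds even if their observations agree in each bit with probability $0.99$. For three such agents in one-step problems, the links $1\to2\to3$ give polynomial sample complexity, whereas $1\to3\leftarrow2$ do not.

## 2 Related Work

**CTDE.** Centralized critics and value factorization [2, 3] are the standard practical methods. Liu and Zhang [4] prove guarantees under information sharing and observability conditions. A centralized learner can also evaluate a whole policy class by importance sampling [5]. Our capacity parameter is the version for histories of the spanning capacity of Jia et al. [6].

**DTDE.** For decentralized training and execution (DTDE) with a common state, optimality is known in deterministic [1, 7] and stochastic environments [8, 9]. Xu, Bi and Chang [10] match the regret of joint-action Q-learning by having all agents simulate one learner. Kao, Wei and Subramanian [11] study a hierarchy in which one agent sees the other's action, and Zhang et al. [12] study networked agents with a common state. Under partial observation, independent learners can reach local optima [13], or approximate Nash equilibria when dynamics are decoupled and filters are stable [14]. We know of no earlier necessary and sufficient condition on the policy classes and the training graph for learning the best joint policy in the classes.

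**Techniques.** Duality between $L^1$ approximation and hard distributions is familiar from statistical query learning [15], as are parities as hard instances [16] and their correlation with majorities [17]. Widths like ours are used to study kernel methods [18]. The word "fork" comes from distributed synthesis [19], where incomparable information during execution causes undecidability. Our forks concern training, and they matter only between wide classes. Signalling through feedback is used in multiplayer bandits [20], where collisions provide a known channel. Here the channel must be discovered. Lemma 3 uses multiplicative weights in the manner of [21].

## 3 Method

We first define the learning problem and state the dichotomy. We then show why a fork of wide agents is hard, and give an algorithm that succeeds in all remaining cases.

### 3.1 Preliminaries

There are $N\ge2$ agents, a horizon $H$, and finite individual observation and action sets $\mathcal O$ and $\mathcal A$. At each step, the joint observation is drawn from an unknown law that may depend on the entire past. Each agent sees its own component and acts. At the end of the episode, all agents see the same return $R\in[0,1]$. This covers all finite Dec-POMDPs with normalized returns and any number of states.

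A *sequence* is $z_h=(o_1,a_1,\dots,o_h,a_h)$ with $1\le h\le H$. We write $z_h=(y_h,a_h)$ and call $y_h$ a *history*. Let $\mathcal Z$ be the set of sequences. A *trajectory* $\tau$ is a sequence of length $H$. We identify a policy with its sequence form [22],
$$\pi(z_h)=\prod_{k\le h}\pi(a_k\mid y_k)\in[0,1],$$
and a mixture of policies with the corresponding average. The law of the trajectories and the return is $\prod_i\pi_i(\tau_i)$ times a factor that depends only on the environment. Let $J(\boldsymbol\pi)$ be the expected return.

Agent $i$ has a finite nonempty class $\Pi_i$ of deterministic policies, and $\Pi=\prod_i\Pi_i$. The *size* of the problem is
$$s=\max\{2,\ H,\ \ln|\mathcal Z|,\ \max_i\ln|\Pi_i|\}.$$
Thus the numbers of observations and policies may be exponential in $s$.

The *training graph* $G$ is a directed graph on the agents. Write $j\preceq i$ if $j=i$ or there is a directed path from $j$ to $i$. Between episodes, arbitrary messages may travel along paths. Agent $i$ therefore chooses its next policy, and finally its output $\hat\pi_i$, from the past returns, the past trajectories of all $j\preceq i$, and random bits, which may be shared. The empty graph is fully decentralized learning, and the complete graph is CTDE.

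Let $n_G(\varepsilon)$ be the least number of episodes with which some algorithm achieves
$$J(\hat{\boldsymbol\pi})\ge\max_{\boldsymbol\pi\in\Pi}J(\boldsymbol\pi)-\varepsilon$$
with probability at least $2/3$ in every environment. Training policies and outputs may lie outside the classes.

### 3.2 Fork Width

An *observation tree* assigns an observation to each individual action string of length less than $H$. Each deterministic policy produces one trajectory in such a tree. The *capacity* $C(\Pi_i)$ is the largest number of distinct trajectories that $\Pi_i$ produces in one tree. Put $C=\max_iC(\Pi_i)$, so that $C\le|\mathcal A|^H$.

For a distribution $p$ on $\mathcal Z$, write $\|v\|_{1,p}=\mathbb E_p|v|$ and $\langle v,g\rangle_p=\mathbb E_p[vg]$. For $\alpha\in(0,1]$, the *width* of $\Pi_i$ is
$$W_\alpha(\Pi_i)=\max_p\ \min\Big\{\dim E:\ \max_{\pi\in\Pi_i}\min_{e\in E}\|\pi-e\|_{1,p}\le\alpha\Big\},\tag{1}$$
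where $E$ ranges over linear subspaces of $\mathbb R^{\mathcal Z}$. A pair $\{i,j\}$ is a *fork* if neither $i\preceq j$ nor $j\preceq i$. The ***fork width*** is
$$W^G_\alpha=\max_{\text{forks }\{i,j\}}\min\{W_\alpha(\Pi_i),W_\alpha(\Pi_j)\},\tag{2}$$
and it is zero if there are no forks.

**Theorem 1.** *Fix $N$. For any family of problems $(G,\Pi_1,\dots,\Pi_N)$ as in Section 3.1, the following are equivalent, with polynomials uniform over the family.*

*(a) $n_G(\varepsilon)\le\mathrm{poly}(s,1/\varepsilon)$ for all $\varepsilon\in(0,1]$.*

*(b) $C\le\mathrm{poly}(s)$, and $W^G_\alpha\le\mathrm{poly}(s,1/\alpha)$ for all $\alpha\in(0,1]$.*

*The condition on $C$ alone is equivalent to (a) for the complete graph.*

*Proof.* This follows from Theorems 2 and 3 below; see Appendix A. $\square$

*Why does a fork prevent learning?* An agent can learn about the reward only as fast as its partner's policy exposes it. The partner cannot choose a revealing policy before it has learned something itself. The next lemma makes this circle rigorous for adaptive algorithms.

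Let $\{1,2\}$ be a fork. Consider environments that differ only in a function $r(\tau_1,\tau_2)\in[-1,1]$, where $R\in\{0,1\}$ has conditional mean $(1+r)/2$. Assume that the marginal law of $\tau_i$ depends only on $\pi_i$ for $i=1,2$. Assume also that all other agents have constant observations and affect nothing. Define
$$L_2(r,\pi_2)=\sup_{\pi_1}\ \mathbb E_{\pi_1,\pi_2}\Big[\big(\mathbb E_{\pi_1,\pi_2}[r\mid\tau_1]\big)^2\Big],$$
and define $L_1(r,\pi_1)$ symmetrically.

**Lemma 1.** *In this setting, suppose a finitely supported prior on $r$ satisfies $\mathbb E_rL_i(r,\pi)\le\zeta$ for $i=1,2$ and every policy $\pi$. Suppose that each $r$ in its support has $\mathbb E_{\boldsymbol\pi}r\ge\theta>0$ for some $\boldsymbol\pi\in\Pi$. If an algorithm uses $n$ episodes and is $\theta/4$-optimal with probability at least $2/3$ in each of these environments, then*
$$n+1\ge\frac{\theta^2}{96\zeta}.$$

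*Proof.* Put all training randomness of the agents in a public seed $\omega$. Let $\pi_{i,t}$ be agent $i$'s policy in episode $t$, and let $\pi_{i,n+1}=\hat\pi_i$. Set
$$b=\frac{\theta^2}{12},\qquad U_{i,t}=\sum_{k\le t}L_i(r,\pi_{i,k}),\qquad \mathcal E_i=\{U_{i,n+1}>b\}.$$
Let $X_i$ consist of $\omega$, $r$, all returns, and all trajectories of agent $i$. Since $\{1,2\}$ is a fork, $\pi_{i,t}$ is determined by $\omega$, the earlier returns, and agent $i$'s earlier trajectories. Hence $\mathcal E_i$ is determined by $X_i$.

We compare three laws, each of which draws $r$ from the prior. Under $\mathbb P$, returns follow the true environment. Under $\mathbb Q$, they are fair coins. Under $\tilde{\mathbb P}$, return $t$ follows the true environment if $U_{1,t}\le b$ and $U_{2,t}\le b$, and is a fair coin otherwise. The laws $\mathbb P$ and $\tilde{\mathbb P}$ agree outside $\mathcal E_1\cup\mathcal E_2$, so they give this event the same probability.

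Under both $\tilde{\mathbb P}$ and $\mathbb Q$, the conditional law of $\tau_{1,t}$ is the one induced by $\pi_{1,t}$. Only the returns therefore contribute to the divergence between the two laws of $X_1$. Under $\tilde{\mathbb P}$, given $\omega$, $r$, the whole past and $\tau_{1,t}$, the mean of $2R_t-1$ is
$$\mathbf 1\{U_{1,t}\le b,\ U_{2,t}\le b\}\ \mathbb E_{\pi_{1,t},\pi_{2,t}}[r\mid\tau_{1,t}].$$
A coin with mean $(1+x)/2$ has divergence at most $x^2$ from a fair coin. The chain rule and Jensen's inequality give
$$\mathrm{KL}(\tilde{\mathbb P}_{X_1}\|\mathbb Q_{X_1})\le\tilde{\mathbb E}\sum_{t\le n}L_2(r,\pi_{2,t})\mathbf 1\{U_{2,t}\le b\}\le b.$$

Under $\mathbb Q$, the policies are independent of $r$, so Markov's inequality gives $\mathbb Q(\mathcal E_1)\le(n+1)\zeta/b$. The Donsker–Varadhan inequality $\tilde{\mathbb E}f\le\mathrm{KL}+\ln\mathbb E_{\mathbb Q}e^f$, with $f=\mathbf 1_{\mathcal E_1}$, gives $\tilde{\mathbb P}(\mathcal E_1)\le b+2\mathbb Q(\mathcal E_1)$. By symmetry,
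$$\mathbb P(\mathcal E_1\cup\mathcal E_2)\le2b+\frac{4(n+1)\zeta}{b}\le\frac16+\frac{48(n+1)\zeta}{\theta^2}.$$
Success requires $\mathbb E_{\hat{\boldsymbol\pi}}r\ge\theta/2$. By Jensen's inequality this forces $L_2(r,\hat\pi_2)\ge\theta^2/4>b$. The left side above is thus at least $2/3$, and the claim follows. $\square$

Every fork of wide classes admits such a prior, which yields the lower bound.

**Theorem 2.** *For every problem in Section 3.1 and every $\alpha\in(0,1]$,*
$$n_G(1/4)+1\ge\frac{2C}{3},\qquad n_G\Big(\frac{\alpha^2}{16H^2}\Big)+1\ge\frac{\alpha^6\,W^G_\alpha}{6144H^2}.$$

*Proof.* See Appendix A. $\square$

### 3.3 Algorithm

*How can agents agree on values without a common state?* We expand $J$ into interactions among subsets of agents. Each interaction is either negligible or strong enough to carry messages.

**Lemma 2.** *Let $\Gamma=2HC$. For each agent $i$ there are a policy $\beta_i$ and a linear map $v\mapsto\psi_{i,v}$ from $\mathbb R^{\mathcal Z}$ to functions on the trajectories in the support of $\beta_i$. They do not depend on the environment, and they have the following properties.*

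*(i) Every $\pi\in\Pi_i$ satisfies $\pi(\tau)=\beta_i(\tau)(1+\Gamma\psi_{i,\pi}(\tau))$ on that support and vanishes on other trajectories.*

*(ii) If $\|v\|_\infty\le1$, then $|\psi_{i,v}|\le1$, and some policy $\beta_i^v$ satisfies $\beta_i^v(\tau)=\beta_i(\tau)(1+\psi_{i,v}(\tau))$.*

*(iii) Let $\mathbb E_0$ denote expectation under $\boldsymbol\beta=(\beta_1,\dots,\beta_N)$. Let $p_i$ be the law under $\boldsymbol\beta$ of agent $i$'s sequence $z_h$ at a uniformly random step $h$. Then $\mathbb E_0|\psi_{i,v}|\le\|v\|_{1,p_i}$ for every $v$.*

*Proof.* See Appendix A. $\square$

For a set $S$ of agents, define the multilinear form
$$M_S(\boldsymbol v)=\mathbb E_0\Big[R\prod_{i\in S}\psi_{i,v_i}(\tau_i)\Big].$$
By (i), for $\boldsymbol\pi\in\Pi$,
$$J(\boldsymbol\pi)=\sum_{S}\Gamma^{|S|}M_S(\boldsymbol\pi).\tag{3}$$

These forms can be measured. Suppose each agent $j$ in a set $T$ holds a vector $v_j\in[-1,1]^{\mathcal Z}$. A *$T$-batch* is a block of episodes that runs equally often through all sign patterns $\xi\in\{\pm1\}^T$, in a fixed order. Agent $j\in T$ plays $\beta_j^{\xi_jv_j}$, and the others play their base policies. Every agent can compute $Y=R\prod_{j\in T}\xi_j$. Averaging $\xi_j(1+\xi_j\psi)$ over $\xi_j$ gives $\psi$. Hence, for any function $F$ of the trajectories,
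$$\mathbb E[\text{batch average of }YF]=\mathbb E_0\Big[RF\prod_{j\in T}\psi_{j,v_j}(\tau_j)\Big].\tag{4}$$

With $T=S$ and $F=1$, all agents obtain the same estimate of $M_S(\boldsymbol v)$. If this number is far from zero and its sign is known, any member $i$ of $S$ can broadcast a bit by using $v_i$ or $-v_i$ in a further batch.

*How can such a $\boldsymbol v$ be found?* A narrow agent needs to try only a short list of vectors, which we call its *dictionary*. It can learn this list from its own trajectories.

**Lemma 3.** *Suppose $W_\alpha(\Pi_i)\le D$ for an integer $D\ge1$. Put $B=2D^2/\alpha$ and $\eta=\alpha/(2B)$. From $O(s\eta^{-4}(s+\ln\frac{s}{\eta\delta}))$ independent samples of an unknown distribution $p$, one can compute $v^1,\dots,v^D\in[-1,1]^{\mathcal Z}$ such that, with probability at least $1-\delta$, every $\pi\in\Pi_i$ has coefficients with*
$$\Big\|\pi-\sum_kc_kv^k\Big\|_{1,p}\le5\alpha,\qquad\sum_k|c_k|\le B.$$

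*Proof.* See Appendix A. $\square$

Each use of a dictionary weakens the signal. We track its strength by
$$\kappa_0=\frac{\varepsilon}{2(1+\Gamma)^N},\qquad D_k=\max\{1,W^G_{\kappa_k/10}\},\qquad\kappa_{k+1}=\frac{\kappa_k^2}{40D_k^2},\qquad\kappa=\kappa_{N-1}.\tag{5}$$
All batches below are long enough to give accuracy $\lambda=\kappa/(8N)$. All ties are broken by fixed rules.

---
**Algorithm 1.** Training on the graph $G$

1. Play $\boldsymbol\beta$ for $m_0$ episodes. Each agent stores its trajectories and the returns in a buffer.
2. For each nonempty set $S$ of agents:
   - **(a) Split.** While the remaining part of $S$ contains a fork, remove a member $i_k$ with $W_{\kappa_k/10}(\Pi_{i_k})\le D_k$, for $k=0,1,\dots$. Order the agents that remain as $j_1\succeq\dots\succeq j_\ell$.
   - **(b) Learn dictionaries.** Play $\boldsymbol\beta$. Each $i_k$ applies Lemma 3 to $p_{i_k}$ with $\alpha=\kappa_k/10$ and $D=D_k$.
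   - **(c) Search.** For each choice of one dictionary element $v_{i_k}$ per removed agent, start with $T$ equal to the set of removed agents.
     - For $u=1,\dots,\ell$, run a $T$-batch. Agent $j_u$ estimates $M_S(\boldsymbol v_T,\pi_{j_u},\dots,\pi_{j_\ell})$ for all policies in the classes. It takes its own component of a maximizer of the absolute estimate as $v_{j_u}$, and joins $T$.
     - Run an $S$-batch. Accept $\boldsymbol v$ if the estimate of $M_S(\boldsymbol v)$ has absolute value at least $\kappa/2$.
   - **(d) Broadcast.** If some $\boldsymbol v$ was accepted, the members of $S$ use the first one to broadcast their buffers. All agents then compute the empirical form $\hat M_S$ from the buffers. Otherwise they set $\hat M_S=0$.
3. Each agent outputs its component of the first maximizer of $\sum_{S\ne\emptyset}\Gamma^{|S|}\hat M_S$ over $\Pi$.
---

**Theorem 3.** *For every problem in Section 3.1, every $\varepsilon\in(0,1]$ and every $\delta\in(0,1)$, the sample sizes in Algorithm 1 can be chosen so that, in every environment, it returns an $\varepsilon$-optimal member of $\Pi$ with probability at least $1-\delta$. It needs no shared randomness and uses at most*
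$$K_N\,s^2\kappa^{-4}\ln^2\frac{s}{\kappa\delta}$$
*episodes, where $K_N$ depends only on $N$.*

*Proof.* See Appendix A. $\square$

### 3.4 Assumptions

The agents follow a common protocol. They know their indices, the graph, the classes and the episode count, and they see the same realized return. Revealing per-step rewards changes nothing, since the algorithm uses only their sum and the hard instances pay only at the end. The degree of the polynomial grows with $N$, and Algorithm 1 searches the classes exhaustively.

Theorem 1 takes the worst case over observation laws, so it gives no credit for overlap between observations. We can remove this restriction for two agents without communication, $H=1$, and actions $\pm1$. Let the observations $(x,y)$ have a known law $P$, and regard policies as sign-valued functions. Let $n_P(\varepsilon)$ be the sample complexity when only the law of the return is unknown.

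Define $\Lambda_\alpha(P)$ as the least $D\ge1$ for which there are fixed functions $u^k,v^k$, $k\le D$, with the following property. Every $(f,g)\in\Pi$ has functions $f^k,g^k$ such that
$$\mathbb E_P\Big|f(x)g(y)-\sum_{k=1}^D\big(f^k(x)v^k(y)+u^k(x)g^k(y)\big)\Big|\le\alpha.\tag{6}$$
All these functions take values in $[-1,1]$. In each term of the sum, only one of the two factors may depend on the target $(f,g)$.

**Theorem 4.** *For two agents without communication, one step, binary actions, any known $P$, and $0<\varepsilon\le1/8$,*
$$\frac{\varepsilon^3}{15}\sqrt{\frac{\Lambda_{8\varepsilon}(P)}{s}}-1\ \le\ n_P(\varepsilon)\ \le\ \tilde O\Big(\frac{s^2\,\Lambda_{\varepsilon/16}(P)^3}{\varepsilon^4}\Big),$$
*where $\tilde O$ hides logarithmic factors.*

*Proof.* See Appendix A. $\square$

If $x=y$, as in the analysis of I2Q, then $f^1=fg$, $v^1=1$ and $g^1=0$ give $\Lambda_\alpha(P)=1$ for all classes.

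## 4 Examples

In this section $H=1$, actions are $\pm1$, observations lie in $\{\pm1\}^d$, and $s\le\mathrm{poly}(d)$. For fixed $N$, CTDE needs only $O(s/\varepsilon^2)$ episodes, by uniform play, importance sampling and Hoeffding's inequality. Write $\chi_I(x)=\prod_{j\in I}x_j$. Our lower bounds use
$$r=a_1a_2\,\chi_I(x)\chi_{I'}(y),\tag{7}$$
for which the return is a deterministic function of the observations and actions.

### 4.1 Nearly Identical Observations

Suppose two isolated agents have classes containing all parities. ReLU networks with one hidden layer of $O(d)$ units suffice for this. Let $x$ be uniform, and obtain $y$ by flipping each bit independently with probability $q\le1/2$. Put $\rho=1-2q$, and draw $I,I'$ independently and uniformly.

Let $v(y)$ be the mean action of $\pi_2$, with Fourier coefficients $\hat v(U)$. Since $\mathbb E[\chi_U(y)\mid x]=\rho^{|U|}\chi_U(x)$, Parseval's identity gives
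$$\mathbb E_rL_2(r,\pi_2)=\sum_U\hat v(U)^2\,\mathbb E_{I'}\rho^{2|U\triangle I'|}\le\Big(\frac{1+\rho^2}{2}\Big)^d.$$
The same holds for $L_1$. Lemma 1 with $\theta=1$ yields
$$n_P(1/4)+1\ge\frac1{96}\Big(\frac2{1+\rho^2}\Big)^d.\tag{8}$$
This is exponential in $d$ for every fixed $q>0$. At $q=0$, Theorem 4 gives a polynomial bound.

### 4.2 Linear Policies

Suppose two isolated agents use signs of linear forms with weights in $\{-1,0,1\}$. Let $x,y$ be independent and uniform, and let $I,I'$ be independent uniform subsets of odd size $k\le d$. Parseval's identity gives $\zeta=\binom dk^{-1}$.

The majority of $k$ bits has correlation of magnitude $2^{1-k}\binom{k-1}{(k-1)/2}\ge(2k)^{-1/2}$ with their parity [23, Section 5.3]. The classes contain these majorities and their negations, so we may take $\theta=1/(2k)$. Hence
$$n_P\Big(\frac1{8k}\Big)+1\ge\frac1{384k^2}\binom dk.$$
Even linear threshold policies admit no fully decentralized algorithm with $\mathrm{poly}(d,1/\varepsilon)$ episodes.

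### 4.3 Training Graphs

Suppose some agents have classes containing all parities, and the rest use decision stumps, which threshold one coordinate. There are $O(d)$ stumps, so their width is $O(d)$.

If the agents of the first kind are pairwise comparable under $\preceq$, every fork contains a stump agent, and Theorem 1 gives polynomial sample complexity. Otherwise the argument for (8) with $\rho=0$ gives $n_G(1/4)+1\ge2^d/96$.

For three agents of the first kind, the path $1\to2\to3$ is therefore enough. Reporting to one agent, $1\to3\leftarrow2$, is not enough, although agent 3 then holds all the data. It can identify a near-optimal joint policy but cannot efficiently convey it to the others.

## 5 Closing Remarks

For fixed-size teams that must compete with finite deterministic classes in every environment, fork width decides whether restricting communication destroys polynomial sample complexity. Narrow agents need no links. Wide agents need to be arranged in a chain, and one-way links suffice.

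Three questions remain open: the best polynomial exponents, computationally efficient algorithms for specific classes, and an extension of Theorem 4 to more agents and longer horizons.

## A Proof

### Proof of Theorem 2

**Capacity.** Place one agent in a tree where its class produces $C$ trajectories, and give the others constant observations. Pay $1$ on a uniformly chosen one of these trajectories and $0$ elsewhere. Fix the random bits, and run the algorithm with all returns equal to zero. It visits at most $n$ trajectories, and its output gives probability above $1/2$ to at most one. If the rewarded trajectory is none of these, the true run is identical and is not $1/4$-optimal. Hence $(n+1)/C\ge2/3$.

For the second bound, assume $W=W^G_\alpha\ge1$, attained by the fork $\{1,2\}$. Fix $i\in\{1,2\}$. By (1), there is a distribution $p$ under which no subspace of dimension below $W$ approximates $\Pi_i$ within $\alpha$.

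**A prior with small correlations.** Let
$$\mathcal G=\Big\{g\in[-1,1]^{\mathcal Z}:\ \max_{\pi\in\Pi_i}\langle\pi,g\rangle_p\ge\alpha/2\Big\}.$$
This set is compact. It contains the constant $1$, because the zero subspace fails. The minimax theorem gives a number $\gamma$, a finitely supported law $\mu$ on $\mathcal G$, and a law $\nu$ on $\{\pm1\}^{\mathcal Z}$ such that
$$\mathbb E_{g\sim\mu}\langle v,g\rangle_p^2\le\gamma\quad(v\in\{\pm1\}^{\mathcal Z}),\qquad\mathbb E_{v\sim\nu}\langle v,g\rangle_p^2\ge\gamma\quad(g\in\mathcal G).\tag{9}$$
By convexity, the first inequality extends to $v\in[-1,1]^{\mathcal Z}$, and in particular to every policy. We claim that
$$\gamma\le\frac4{\alpha^2W}.\tag{10}$$

We may assume $\gamma>0$. Define $\mathcal T:L^2(\nu)\to L^2(p)$ by $\mathcal Tc=\mathbb E_\nu[c(v)v]$. Let $\mathcal K$ be the image of the ball of radius $\gamma^{-1/2}$. By duality, the $L^1(p)$ distance from $\pi\in\Pi_i$ to the compact convex set $\mathcal K$ is
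$$\max_{\|g\|_\infty\le1}\Big\{\langle\pi,g\rangle_p-\gamma^{-1/2}\big(\mathbb E_\nu\langle v,g\rangle_p^2\big)^{1/2}\Big\}.$$
For $g\notin\mathcal G$, the expression is at most $\alpha/2$. For $g\in\mathcal G$, it is at most $1-1=0$ by (9). So the distance is at most $\alpha/2$.

The operator $\mathcal T$ has Hilbert–Schmidt norm $1$, so its $W$-th singular value is at most $W^{-1/2}$. Thus one subspace of dimension at most $W-1$ approximates all of $\mathcal K$ within $(\gamma W)^{-1/2}$ in $L^2(p)$, and hence in $L^1(p)$. The choice of $p$ forces $\alpha/2+(\gamma W)^{-1/2}>\alpha$, which proves (10).

**A local environment.** For a history $y$, let $m(y)$ be the $p$-mass of the sequences that have $y$ as a prefix. After a sequence $z$, possibly empty, emit $o$ with probability proportional to $m(z,o)$. If all these masses vanish, emit an arbitrary observation. Let $e(y)$ be the product of the emission probabilities along $y$.

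At the first step, $e(y)=m(y)$. Since $\sum_om(y,a,o)\le m(y)$, induction gives $e(y)\ge m(y)\ge p(y,a)$ for all $y$ and $a$. Define
$$\phi_g(\tau)=\frac1H\sum_{h=1}^H\frac{p(z_h)g(z_h)}{e(y_h)}\in[-1,1],$$
with $0/0=0$. A policy $\pi$ reaches $z=(y,a)$ with probability $e(y)\pi(z)$. Therefore $\mathbb E_\pi\phi_g=\langle\pi,g\rangle_p/H$.

**The team environment.** Run these local environments independently for agents 1 and 2. Draw $g_1,g_2$ independently from their priors, and set $r=\phi_{g_1}(\tau_1)\phi_{g_2}(\tau_2)$. The other agents have constant observations and no effect. Then $L_i(r,\pi)\le(\mathbb E_\pi\phi_{g_i})^2$. By (9) and (10), Lemma 1 applies with
$$\theta=\frac{\alpha^2}{4H^2},\qquad\zeta=\frac4{\alpha^2WH^2}.$$
Substituting these values gives the bound. $\square$

### Proof of Lemma 2

Let $\mathcal Z_i$ be the set of sequences $z$ with $\pi(z)=1$ for some $\pi\in\Pi_i$. Sums over $a$ below are restricted to $(y,a)\in\mathcal Z_i$. Set $V(\tau)=1$ for trajectories in $\mathcal Z_i$, and define backwards, down to the empty sequence,
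$$V(y)=\sum_aV(y,a),\qquad V(z)=\max_oV(z,o).$$
By induction, $V(z)$ is the largest number of trajectories of $\mathcal Z_i$ that extend $z$ within one tree. In particular, $V(z)\ge1$ and $V(\emptyset)=C(\Pi_i)$.

Let $\beta_i(a\mid y)=V(y,a)/V(y)$ for $(y,a)\in\mathcal Z_i$, as in Shtarkov's normalized maximum likelihood. Write $z_0=\emptyset$. Since $V(y_k)\le V(z_{k-1})$, every $z_h\in\mathcal Z_i$ satisfies
$$\beta_i(z_h)\ge\prod_{k\le h}\frac{V(z_k)}{V(z_{k-1})}\ge\frac1C.$$
Define
$$\Delta_v(y,a)=\frac{v(y,a)}{\beta_i(y,a)}-\sum_{a'}\beta_i(a'\mid y)\frac{v(y,a')}{\beta_i(y,a')},\qquad\psi_{i,v}(\tau)=\frac1\Gamma\sum_{h=1}^H\Delta_v(z_h).$$

For $\pi\in\Pi_i$, we have $\Delta_\pi(z_h)=\pi(z_h)/\beta_i(z_h)-\pi(z_{h-1})/\beta_i(z_{h-1})$, where the ratio at $z_0$ is $1$. The sum telescopes. Also $\pi$ vanishes outside $\mathcal Z_i$. This proves (i).

If $\|v\|_\infty\le1$, then $|\Delta_v|\le2C$, so $|\psi_{i,v}|\le1$. Moreover, $\Delta_v(y,\cdot)$ has mean zero under $\beta_i(\cdot\mid y)$. Choose a step $h$ uniformly, and follow $\beta_i$ except that the action probabilities at step $h$ are multiplied by $1+\Delta_v/(2C)$. This mixture is the policy required in (ii).

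Finally, $\mathbb E_0|\Delta_v(z_h)|\le2\,\mathbb E_0|v(z_h)/\beta_i(z_h)|\le2C\,\mathbb E_0|v(z_h)|$. Summing over $h$ and dividing by $\Gamma$ proves (iii). $\square$

### Proof of Lemma 3

**A known distribution.** Given $q$, restrict all functions to its support. Take a subspace $E$ of dimension at most $D$ that approximates $\Pi_i$ within $\alpha$. By Auerbach's lemma, $E$ has a basis $e_k$ with $\|e_k\|_{1,q}=1$ in which each coordinate of any $e\in E$ has magnitude at most $\|e\|_{1,q}$.

Let $U$ be the part of the support where $\sum_k|e_k|\le D/\alpha$. Markov's inequality gives $q(U)\ge1-\alpha$. Put $v^k=(\alpha/D)e_k\mathbf 1_U$, adding zero vectors if there are fewer than $D$.

For $\pi\in\Pi_i$, choose $e\in E$ within $\alpha$ of $\pi$, and set $\tilde\pi=e\mathbf 1_U$. Since $\|e\|_{1,q}\le2$, the function $\tilde\pi$ is a combination of the $v^k$ with coefficients of total magnitude at most $B$. Moreover, $\|\pi-\tilde\pi\|_{1,q}\le2\alpha$.

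**An unknown distribution.** Start with $q$ uniform on $\mathcal Z$. Form the dictionary for $q$ and the functions $f_\pi=|\pi-\tilde\pi|/(2B)$. They take values in $[0,1]$ and satisfy $\mathbb E_qf_\pi\le2\eta$. Use fresh samples to estimate every $\mathbb E_pf_\pi$ within $\eta$.

If all estimates are at most $4\eta$, stop. Then $\|\pi-\tilde\pi\|_{1,p}\le10B\eta=5\alpha$ for every $\pi$. Otherwise, an estimate above $4\eta$ identifies an $f=f_\pi$ with $\mathbb E_pf-\mathbb E_qf\ge\eta$. Replace $q$ by $q'\propto qe^{\eta f}$ and repeat. Hoeffding's lemma gives
$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q')=\eta\,\mathbb E_pf-\ln\mathbb E_qe^{\eta f}\ge\eta^2-\eta^2/8\ge\eta^2/2.$$
The initial divergence is at most $s$, so $2s/\eta^2+1$ rounds suffice when all estimates are accurate. We stop after that many rounds in any case. Hoeffding's inequality and a union bound over the rounds and over $\Pi_i$ give the sample size. $\square$

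### Proof of Theorem 3

**The algorithm respects $G$.** By (2), every fork contains an agent that can be removed in step (a). There are at most $N-1$ removals. The remaining agents are pairwise comparable and $\preceq$ is transitive, so they can be ordered as stated. This step uses no data.

In step (c), agent $j_u$ applies (4) with $F=\prod_{w\ge u}\psi_{j_w,\pi_{j_w}}(\tau_{j_w})$. This requires only trajectories of agents $j_w\preceq j_u$. Dictionary elements are enumerated by index, and step (b) is given its maximal length. The schedule therefore depends only on the problem and the returns.

For the next two parts, assume that every dictionary satisfies Lemma 3 and that every batch estimate has error at most $\lambda$. Assume also that the buffer estimates of all $M_S(\boldsymbol\pi)$, $\boldsymbol\pi\in\Pi$, have error at most $\kappa_0$.

**Every large interaction is found.** Suppose $|M_S(\boldsymbol\pi)|\ge\kappa_0$ for some $\boldsymbol\pi\in\Pi$. We replace the arguments of $i_0,i_1,\dots$ by dictionary elements, one at a time.

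Suppose the form has magnitude at least $\kappa_k$ before we treat $i_k$. All other arguments lie in $[-1,1]^{\mathcal Z}$. By Lemma 2(ii) and (iii), replacing $\pi_{i_k}$ by its approximant from Lemma 3 changes the form by at most $\kappa_k/2$. The coefficients of the approximant have total magnitude at most $B=20D_k^2/\kappa_k$. By linearity, one dictionary element gives magnitude at least $\kappa_k/(2B)=\kappa_{k+1}$.

For some choice of dictionary elements, the maximum of $|M_S|$ over the policies of $j_1,\dots,j_\ell$ is thus at least $\kappa$. Each time an agent $j_u$ fixes its argument, the maximum over the remaining arguments falls by at most $2\lambda$. The final $\boldsymbol v$ satisfies $|M_S(\boldsymbol v)|\ge\kappa-2N\lambda=3\kappa/4$, so it is accepted.

**The agents agree on a good policy.** Any accepted $\boldsymbol v$ satisfies $|M_S(\boldsymbol v)|\ge\kappa/2-\lambda>\lambda$. Its sign is therefore estimated correctly, and every broadcast bit is decoded correctly. If nothing is accepted for $S$, the previous part shows that $|M_S|<\kappa_0$ on $\Pi$.

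In both cases, all agents hold the same $\hat M_S$, and it is within $\kappa_0$ of $M_S$ on $\Pi$. By (3), their common objective differs from $J-M_\emptyset$ by at most $\kappa_0(1+\Gamma)^N=\varepsilon/2$. Since $M_\emptyset$ is constant, its first maximizer is $\varepsilon$-optimal.

**Sample sizes.** Constants here may depend on $N$. Put $\iota=\ln(s/(\kappa\delta))$. Given the past, each estimate averages independent variables in $[-1,1]$, so Hoeffding's inequality applies.

- The buffer needs $m_0=O((s+\iota)\kappa_0^{-2})$ episodes.
- The dictionary of $i_k$ has $\eta=\kappa_{k+1}/10\ge\kappa/10$. It needs $O(s(s+\iota)\kappa^{-4})$ episodes.
- Since $\kappa_{k+1}\le\kappa_k/D_k$, each search considers at most $1/\kappa$ choices. Each choice needs $O((s+\iota)\kappa^{-2})$ episodes.
- The broadcasts contain $O(sm_0)$ bits. Each bit needs $O(\iota\kappa^{-2})$ episodes.

The number of batches is polynomial in $s$, $1/\kappa$ and $\iota$. With large enough constants, a union bound makes all the accuracy assumptions hold with probability at least $1-\delta$. The total is $O(s^2\iota^2\kappa^{-4})$ episodes. $\square$

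### Proof of Theorem 1

If (a) holds, Theorem 2 and $H\le s$ give (b).

If (b) holds, then $1/\kappa_0$ is polynomial in $s$ and $1/\varepsilon$. By (5), $1/\kappa_{k+1}$ is at most a fixed polynomial in $s$ and $1/\kappa_k$. There are $N-1$ such steps, so $1/\kappa$ is polynomial in $s$ and $1/\varepsilon$. Theorem 3 with $\delta=1/3$ gives (a).

The complete graph has no forks, which proves the last statement. $\square$

### Proof of Theorem 4

**Upper bound.** Use uniform base policies and $\psi_v(o,a)=a\,v(o)$ for $v:\mathcal O\to[-1,1]$. The policy with mean action $v$ has likelihood ratio $1+\psi_v$. Hence (3) and (4) hold with $\Gamma=1$, and $\kappa_0=\varepsilon/8$. Put $D=\Lambda_{\varepsilon/16}(P)$ and $\kappa=\varepsilon/(32D)$. Singleton sets are handled as in Algorithm 1.

Suppose $|M_{\{1,2\}}(f,g)|\ge\varepsilon/8$ for some $(f,g)\in\Pi$. By (6), one of the $2D$ pairs $(f^k,v^k)$ and $(u^k,g^k)$ gives the form a magnitude of at least $\kappa$.

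Fix in advance one representation (6) for each member of $\Pi$. For each $k$, agent 2 holds $v^k$, while agent 1 uses (4) to search the at most $e^{2s}$ candidates for $f^k$. They then exchange roles. Acceptance, broadcast and output are as in Theorem 3. The searches cost $\tilde O(sD\kappa^{-2})$ episodes and the broadcasts cost $\tilde O(s^2\varepsilon^{-2}\kappa^{-2})$, which gives the bound.

**Lower bound.** Put $\alpha=8\varepsilon$. Let $\mathcal G$ be the set of functions $w(x,y)\in[-1,1]$ with $\mathbb E_P[wfg]\ge\alpha/2$ for some $(f,g)\in\Pi$. For sign-valued $u$ and $v$, define
$$\sigma(w;u,v)=\mathbb E\big|\mathbb E[w\,v(y)\mid x]\big|+\mathbb E\big|\mathbb E[w\,u(x)\mid y]\big|.$$
The minimax theorem gives a value $\zeta$, a finitely supported law $\mu$ on $\mathcal G$, and a law $\nu$ on pairs $(u,v)$. They satisfy $\mathbb E_\mu\sigma\le\zeta$ for every pair, and $\mathbb E_\nu\sigma\ge\zeta$ for every $w\in\mathcal G$. We have $\zeta\le2$. Also $\zeta>0$, because each $w\in\mathcal G$ has $\sigma\ge\alpha$ at one of the finitely many pairs.

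Take $r=a_1a_2w(x,y)$ with $w\sim\mu$. If $\pi_2$ has mean action $v$, then $L_2(r,\pi_2)\le\mathbb E|\mathbb E[wv\mid x]|$. By convexity in $v$, the mean of this under $\mu$ is at most $\zeta$. The same holds for $L_1$. Lemma 1 with $\theta=\alpha/2$ gives
$$n_P(\varepsilon)+1\ge\frac{\alpha^2}{384\zeta}.\tag{11}$$

It remains to bound $\zeta$. Let $\mathcal K$ be the compact convex set of functions
$$\zeta^{-1}\,\mathbb E_{(u,v)\sim\nu}\big[f_{uv}(x)v(y)+u(x)g_{uv}(y)\big],\qquad\|f_{uv}\|_\infty,\|g_{uv}\|_\infty\le1.$$
The largest correlation of $w$ with a member of $\mathcal K$ is $\zeta^{-1}\mathbb E_\nu\sigma(w;u,v)$. This is nonnegative for all $w$ and at least $1$ on $\mathcal G$. By the duality used for Theorem 2, every product $fg$ with $(f,g)\in\Pi$ is within $\alpha/2$ in $L^1(P)$ of a member of $\mathcal K$. Fix one such member for each product.

Replace $\nu$ by the empirical law of $m=\lceil384s/(\alpha^2\zeta^2)\rceil$ independent draws. For each fixed member, the expected change in $L^1(P)$ is at most $2/(\zeta\sqrt m)\le\alpha/4$. Altering one draw alters this change by at most $4/(\zeta m)$. By McDiarmid's inequality, the change exceeds $\alpha/2$ with probability at most
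$$\exp(-\alpha^2\zeta^2m/128)\le e^{-3s}.$$
There are at most $e^{2s}$ products, so one sample works for all of them.

Since $\zeta m\ge1$, the functions $f_{uv}/(\zeta m)$ and $g_{uv}/(\zeta m)$ are admissible in (6). Therefore
$$\Lambda_\alpha(P)\le m\le\frac{400s}{\alpha^2\zeta^2}.$$
Combining this with (11) gives
$$n_P(\varepsilon)+1\ge\frac{\alpha^3}{7680}\sqrt{\frac{\Lambda_\alpha(P)}s}=\frac{\varepsilon^3}{15}\sqrt{\frac{\Lambda_{8\varepsilon}(P)}s}.\qquad\square$$
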